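# On the Smallest High-SNR Gap to Capacity for the Downlink of an Intermittent Relay with Delayed State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wang approximated, to within a bounded gap, the capacity region of a two-pair two-way relay channel in which each pair reaches the relay with probability $p$. Their bottleneck is the downlink with delayed state information. For every fixed $0<p<1$, we determine how far the gap of this downlink can be reduced at high SNR. At the sum-rate corner it can be removed: an analog retransmission scheme gives the sum capacity up to a polynomially vanishing error, uniformly in the ratio of the two SNRs. For the whole region and the worst ratio, a gap of $(\Delta_1,\Delta_2)$ bits to their outer bound is asymptotically attainable if and only if $2^{(\Delta_1+(1-p)\Delta_2)/p}(2^{\Delta_2/p}-1)\ge1$. A tighter, curved outer bound is approached whenever the rate of the stronger pair grows. A new converse shows that this condition cannot be dropped for any fixed ratio above one. The converses extend to the two-way network if the end users do not adapt to their received signals. If they do adapt, then with large equal downlink SNRs and a strong enough uplink, they can exceed the outer bound stated by Lin and Wang.

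## I. Introduction

A relay shared by several pairs of users may learn only afterwards which pairs heard a transmission. This knowledge is still useful, because a symbol missed by one pair and overheard by the other can be resent at little cost. Without noise, the resulting gain is known exactly. With Gaussian noise, the overheard symbol is known only approximately, and the relay does not know the error.

Lin and Wang [1] studied this situation in a two-pair two-way relay channel. Their relay quantizes the overheard symbols by successive refinement, and comes within $(\Delta_1,\Delta_2)$ bits of a polygonal outer bound on the downlink. These constants do not decrease with the SNR. We ask how much of this loss belongs to the scheme, and how much no scheme can avoid.

Our main contribution is an answer at high SNR, for fixed $0<p<1$.

- The downlink sum-rate loss can be made to vanish, whatever the ratio of the SNRs.
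- At the other corner of the polygon a loss is unavoidable. We find exactly which pairs $(\Delta_1,\Delta_2)$ can be guaranteed for all ratios.
- A curved outer bound is asymptotically achievable wherever the rate of the stronger pair tends to infinity. For any fixed ratio above one, it is not achievable when that rate is small and positive.

These statements concern the downlink as a broadcast channel without output feedback. The sum-capacity result also holds for the two-way network with non-adaptive end users, if each uplink is at least as strong as the corresponding downlink. The model of [1] allows adaptive users, and we show by example that its outer bound then fails by a constant. Its bounded-gap conclusion is unaffected.

The scheme never quantizes a symbol near the noise floor. A symbol overheard by the weaker pair is amplified until that pair is as uncertain about it as about a fresh symbol, and is then resent modulo a coarse lattice. The new converse compares the transmitted codeword with a second one drawn from the weaker receiver's posterior.

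**Related work:** Exact regions for noiseless erasure broadcast channels with feedback are given in [3], [4]. The on/off Gaussian channel was studied further in [2]. To our knowledge, the best guarantee under delayed state information has remained a bounded gap. For multi-antenna fading, [5] obtains a constant gap and [6] gives a general scheme with optimal degrees of freedom. A vanishing gap is known for the static Gaussian broadcast channel with output feedback [7].

Our block-Markov layer adapts the update scheme of Shayevitz and Wigger [8], with Tuncel's decoding [9]. The amplification factor is that of Schalkwijk and Kailath [10]. Using a modulo operation to remove what a receiver already knows is due to Kochman and Zamir [11], and the last two ideas were combined for noisy feedback in [12]. The curved outer bound combines the enhancement in [1] with Bergmans' entropy-power argument [13]. That output feedback can enlarge a Gaussian broadcast region goes back to [14].

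## II. Problem Formulation

### A. Channel Model

We use the symmetric model of [1]. Users $\mathsf A_i$ and $\mathsf B_i$ exchange messages of rate $R_i$ through a full-duplex relay, $i=1,2$. Pair $i$ is connected to the relay in slot $t$, in both directions, when $S_i[t]=1$. All states are independent Bernoulli($p$) variables, with $0<p<1$ fixed. Write $S_t=(S_1[t],S_2[t])$.

The uplink is a Gaussian multiple access channel in which the users of pair $i$ have SNR $\mathsf{SNR}_{\mathsf Ri}$. The downlink SNRs are
$$\mathsf{SNR}_{2\mathsf R}=P,\qquad \mathsf{SNR}_{1\mathsf R}=\kappa P,\qquad \kappa\ge1 .$$
After scaling, the relay sends $X_t\in\mathbb C$ with power at most $P$ in every transmitted block. A connected user receives $X_t$ plus circular Gaussian noise, of variance $1/\kappa$ in pair 1 and variance $1$ in pair 2. All noises are independent.

### B. Activity State Information

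Encoders know the past states, and decoders know all states. We distinguish three capacity regions.

- $\mathscr C^{\rm dl}$ is that of the downlink alone. Here $X_t=f_t(W_1,W_2,S^{t-1})$, and pair $i$ decodes $W_i$.
- $\mathscr C(\mathrm d,\mathrm d)$ is that of the network in [1], where every terminal may use its past received signals.
- $\mathscr C_{\rm na}$ is that of the network with *non-adaptive* end users, whose inputs depend only on their messages and the past states.

We have $\mathscr C_{\rm na}\subseteq\mathscr C^{\rm dl}$. Indeed, fixing good values of the uplink noise and of the messages of $\mathsf B_1,\mathsf B_2$ turns a non-adaptive network code into a downlink code.

## III. Main Results

*Notations:* Logarithms are to base 2, and $\mathcal C(x)=\log(1+x)$. Let
$$q=1-p,\quad \beta=2-p,\quad C_1=\mathcal C(\kappa P),\quad C_2=\mathcal C(P),\quad \eta=P^{-\frac{q}{2(3-p)}}\log P .$$
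The componentwise positive part is $(\cdot)^+$. Unless stated otherwise, implied constants and the meaning of "large $P$" depend only on $p$.

**Downlink Rate Regions:** The outer bound $\mathscr R_{\rm out}$ of [1] consists of the nonnegative pairs with
$$R_2\le pC_2,\tag{1}$$
$$\beta R_1+R_2\le p\beta C_1,\tag{2}$$
$$R_1+\beta R_2\le p(C_1+qC_2).\tag{3}$$
Besides the origin and the achievable points $(pC_1,0)$ and $(0,pC_2)$, its vertices are
$$\mathbf R^\Sigma=\Big(pC_1-\tfrac{p}{3-p}C_2,\ \tfrac{p\beta}{3-p}C_2\Big),\qquad \mathbf R^\circ=\big(p(C_1-C_2),\ pC_2\big).$$
Define
$$r_1(a)=p\,\mathcal C(\kappa a)+pq\,\mathcal C(a),\qquad r_2(a)=pC_2-p\,\mathcal C(a).$$
Let $\mathscr R^\star$ be the set of nonnegative pairs that satisfy (2) and have $R_1\le r_1(a)$, $R_2\le r_2(a)$ for some $a\in[0,P]$. Since $\mathcal C(\kappa a)-\mathcal C(a)$ is nondecreasing in $a$, we have $\mathscr R^\star\subseteq\mathscr R_{\rm out}$.

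**Theorem III.1 (Vanishing Gap).** We have $\mathscr C^{\rm dl}\subseteq\mathscr R^\star$. For large $P$, every $\kappa\ge1$ and every $(R_1,R_2)\in\mathscr R^\star$,
$$\big(R_1-g-O(\eta),\ R_2-O(\eta)\big)^+\in\mathscr C^{\rm dl},\qquad g=p\,\mathcal C\big(\min\{\kappa-1,\ \kappa^{-1/2},\ 2^{1-R_1}\}\big).$$
Moreover, $\mathbf R^\Sigma$ is achievable to within $O(\eta)$.

Thus all of $\mathscr R^\star$ is approached when $P\to\infty$ and $\kappa$ tends to $1$ or to $\infty$. For any $\kappa$, it is approached wherever $R_1\to\infty$.

**Corollary III.2 (Sum Capacity).** There is $c>0$, depending only on $p$, such that for large $P$ and all $\kappa\ge1$ the downlink sum capacity $C_\Sigma$ satisfies
$$c\,(1-\kappa^{-1})P^{-\frac1{3-p}}\ \le\ pC_1+\tfrac{pq}{3-p}C_2-C_\Sigma\ \le\ O(\eta).$$
The same holds for the sum capacity of $\mathscr C_{\rm na}$ if $\mathsf{SNR}_{\mathsf Ri}\ge\mathsf{SNR}_{i\mathsf R}$ for $i=1,2$.

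Call $(\Delta_1,\Delta_2)\ge0$ *admissible* if for each $\delta>0$ there is $P_0$ such that
$$(R_1-\Delta_1-\delta,\ R_2-\Delta_2-\delta)^+\in\mathscr C^{\rm dl}$$
for all $P\ge P_0$, all $\kappa\ge1$ and all $(R_1,R_2)\in\mathscr R_{\rm out}$.

**Corollary III.3 (Best Possible Constants).** A pair $(\Delta_1,\Delta_2)\ge0$ is admissible if and only if
$$2^{(\Delta_1+q\Delta_2)/p}\,\big(2^{\Delta_2/p}-1\big)\ge1.\tag{4}$$

For $p=0.6$, the constants in [1] are about $(0.286,\,0.6)$. Keeping the first, the second can be lowered to about $0.405$ and no further. With $\Delta_1=0$, the best value is about $0.505$. The sum-rate gap falls from about $0.886$ to zero. These are high-SNR limits, and we do not optimize the constants in $O(\eta)$.

The term $g$ cannot be deleted from Theorem III.1.

**Theorem III.4 (A Gap That Persists).** Let $\kappa>1$, $\theta=q/(\kappa+q)$ and $0<a<\theta^5/32$. There is $\delta=\delta(p,\kappa,a)>0$ such that, for every $P\ge a$,
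$$\big(r_1(a)-\delta,\ r_2(a)-\delta\big)^+\notin\mathscr C^{\rm dl}.$$

The point $(r_1(a),r_2(a))$ lies in $\mathscr R^\star$ once $P$ is large enough. Gaussian superposition achieves it on the enhanced degraded channel used for (3) in [1], so that enhancement cannot prove Theorem III.4. We do not determine the exact boundary at such small rates.

**Theorem III.5 (Adaptive End Users).** Let $\kappa=1$ and let $P$ be large. If the uplink SNRs are large enough in terms of $p$ and $P$, then $\mathscr C(\mathrm d,\mathrm d)$ contains a pair with
$$R_1+\beta R_2\ \ge\ p(C_1+qC_2)+p^4/20 .$$

**Remark:** This violates (3), which [1, Theorem III.1] asserts for $\mathscr C(\mathrm d,\mathrm d)$. The proof there changes the joint law of the downlink noises, which is not allowed when users can report their outputs to the relay. Adding $p^2$ to the right sides of (2) and (3) repairs the bound (Appendix B).

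Section IV proves the inner bound in Theorem III.1, and Section V proves Theorem III.5. The converses and the corollaries are proved in the Appendix.

## IV. Proof of the Inner Bound in Theorem III.1

### A. Insights from the Binary-Expansion Model

In the binary-expansion model used in [1], a receiver either sees a bit level or does not. In the Gaussian channel, the levels near the noise floor of pair 2 are partly seen, and a quantizer that cuts through them wastes a constant number of bits. We therefore cut the signal only at a scale $L$ far above the noise.

Above $L$ we send fresh digits for pair 2. Below $L$ we send a common codeword plus an analog symbol for pair 1.

Suppose pair 2 has uncertainty of variance $a$ about this symbol. Overhearing it lowers the variance to $a/(1+a)$, and amplifying it by $\sqrt{1+a}$ restores the variance to $a$. The retransmission then disturbs pair 2 exactly as much as a fresh symbol would, but reaches pair 1 at a higher SNR. The part that overflows $L$ is almost known to pair 2, so the common codeword can carry it at almost no cost to that pair.

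### B. Two Lemmas

We code separately on the real and imaginary parts. After scaling, each is a real channel with power $P$ and noise variances $1/\kappa$ and $1$. Rates are doubled at the end.

**Lemma IV.1.** Suppose that over $n$ slots the relay forms its input from the past states and independent random vectors $U,\Gamma_1,\Gamma_2$, with mean power below $P$. Suppose it can afterwards compute a discrete variable $M$ of finite entropy. For a given user, let $Y$ be its outputs together with the states. If $R_0,R_1',R_2'\ge0$, and every user of pair $i$, $i=1,2$, has
$$nR_0<I(U;Y)-H(M|U,Y),\qquad nR_i'<I(\Gamma_i;U,M,Y),$$
then $(R_1',\,R_0+R_2')$ is achievable. The variable $M$ may also depend on independent common randomness, which is then included in $Y$.

The proof is in Appendix A. We call $I(U;Y)-H(M|U,Y)$ the user's *margin*.

Define $\lambda$ by $\lambda^\beta(\sqrt\lambda+\sqrt{2\pi e})^2=P$, and put
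$$L^2=2\pi e\lambda^\beta,\qquad \mu=\lambda^{-q/2},\qquad \varepsilon=\mu\log(8/\mu).$$
For large $P$ we have $\lambda>1$ and
$$(3-p)\log\lambda=C_2-O(\eta),\qquad \varepsilon=O(\eta).\tag{5}$$
Let $Q(x)=\lfloor x/L+1/2\rfloor$ and $\langle x\rangle=x-LQ(x)$.

**Lemma IV.2.** Let $U$ be uniform on $[-L/2,L/2)$ and independent of $(V,\hat V)$, where $\mathbb E(V-\hat V)^2\le\lambda$. Then $H\big(Q(U+V)-Q(U+\hat V)\big)\le\varepsilon$.

*Proof.* The map $Q$ is monotone and $\mathbb E\,Q(U+v)=v/L$. So the difference has mean absolute value $\mathbb E|V-\hat V|/L\le\mu$. By comparison with a geometric law, its absolute value has entropy at most
$$(1+\mu)\log(1+\mu)-\mu\log\mu\le2\mu-\mu\log\mu .$$
Its sign adds at most $\mu$. ∎

### C. The Scheme and Its Rates

Define $a^*$ by $p\log\frac{\lambda}{1+a^*}=3\varepsilon$, and fix $0<a\le a^*$. The three inputs are i.i.d. sequences.

- **Common input** $U=(U_t)$: uniform on $[-L/2,L/2)$.
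- **Input for pair 1** $\Gamma_1=(F_t)$: distributed as $\mathcal N(0,a)$.
- **Input for pair 2** $\Gamma_2=(D_t)$: the nearest integer to an $\mathcal N(0,v)$ variable, with $H(D_t)=\frac12\log\lambda$.

The entropy of the rounded Gaussian is continuous in $v$, tends to zero with $v$, and is at least $\frac12\log(2\pi ev)$. Hence a suitable $v\le\lambda/(2\pi e)$ exists.

Set $V_1=F_1$ and
$$V_{t+1}=\begin{cases}F_{t+1},&S_1[t]=1,\\ \sqrt{1+a}\;V_t,&S_t=(0,1),\\ V_t,&S_t=(0,0).\end{cases}$$
The relay sends
$$X_t=LD_t+\langle U_t+V_t\rangle .$$
With $J_t=Q(U_t+V_t)$, the update is $M=\big((D_t,J_t):S_1[t]=1\big)$. By Minkowski's inequality, $(\mathbb EX_t^2)^{1/2}<L(\sqrt v+1)\le\sqrt P$.

Given the states, $V_t$ is Gaussian with variance $a(1+a)^{k_t}$, where $k_t$ counts its amplifications. The variable $k_t$ is independent of $S_t$, and $\mathbb Ek_{t+1}=q\,\mathbb Ek_t+pq$. Therefore $\mathbb Ek_t$ increases from $0$ to $q$.

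All entropies below are conditioned on the states.

**Margins.** Fix a user of pair $i$ with noise $Z_t$. On the slots with $S_i[t]=1$, let $\tilde Y_t=V_t+Z_t$, so that
$$Y_t=\tilde Y_t+U_t+L(D_t-J_t).\tag{6}$$
Let $\bar M$ list $(D_t,J_t)$ for all slots with $S_1[t]=1$ or $S_i[t]=1$. It contains $M$. Given $(U,\bar M)$, the vector $Y$ is a translate of $\tilde Y$. Also, $\tilde Y$ is independent of $U$. Hence
$$\begin{aligned}h(Y|U)+H(M|U,Y)&\le h(Y|U)+H(\bar M|U,Y)\\&=H(\bar M|U)+h(\tilde Y|U,\bar M)\\&=h(\tilde Y)+H(\bar M|U,\tilde Y).\end{aligned}$$
The variables $\langle U_t+V_t\rangle$ are i.i.d. uniform and independent of the digits. So the $X_t$ are i.i.d. with differential entropy $H(D_t)+\log L$, and adding noise does not reduce entropy. The margin is therefore at least
$$\tfrac{np}2\log\big(2\pi e\lambda^{1+\beta}\big)-h(\tilde Y)-H(\bar M|U,\tilde Y).\tag{7}$$

For pair 1, $\tilde Y_t$ has variance $1/\kappa+a(1+a)^{k_t}\le(1+a)^{k_t+1}$. Lemma IV.2 applies to $J_t$ with $\hat V=\tilde Y_t$. Thus
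$$h(\tilde Y)\le\tfrac{np}2\log\big(2\pi e(1+a)^\beta\big),\qquad H(\bar M|U,\tilde Y)\le\tfrac{np}2\log\lambda+n\varepsilon .$$

For pair 2, the conditional variance of $V_t$ given the earlier $\tilde Y$'s equals $a$ in every slot. This is clear for a fresh symbol and is unchanged after state $(0,0)$. After state $(0,1)$ it is $(1+a)\cdot\frac a{1+a}=a$. Lemma IV.2 applies to every $J_t$, with $\hat V$ the conditional mean. The expected number of slots listed in $\bar M$ is $np\beta$, so
$$h(\tilde Y)=\tfrac{np}2\log\big(2\pi e(1+a)\big),\qquad H(\bar M|U,\tilde Y)\le\tfrac{np\beta}2\log\lambda+n\varepsilon .$$

By (7), the margins per slot of pairs 1 and 2 are at least
$$\tfrac{p\beta}2\log\tfrac\lambda{1+a}-\varepsilon\qquad\text{and}\qquad\tfrac p2\log\tfrac\lambda{1+a}-\varepsilon .\tag{8}$$
The second is the smaller, and it is positive because $a\le a^*$.

**Rate of pair 1.** By (6), $(U,M,Y)$ determines $\tilde Y$. The symbols $V_t$ with $S_1[t]=1$ are independent given the states. Hence
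$$I(\Gamma_1;U,M,Y)\ge\tfrac p2\sum_{t\le n}\mathbb E\,\mathcal C\big(\kappa a(1+a)^{k_t}\big).$$
Each summand is at least $\mathcal C(\kappa a)$, and at least $\log(\kappa a)+\mathbb Ek_t\,\mathcal C(a)$.

**Rate of pair 2.** The update contains $D_t$ whenever $S_1[t]=1$. When $S_t=(0,1)$,
$$Q(Y_t)-D_t=Q(\langle U_t+V_t\rangle+Z_t)-Q(\langle U_t+V_t\rangle),$$
which has entropy at most $\varepsilon$ by Lemma IV.2. Hence
$$I(\Gamma_2;U,M,Y)\ge\tfrac{np\beta}2\log\lambda-n\varepsilon .$$

Apply Lemma IV.1, let $n\to\infty$, double the rates and use (5). For every $0<a\le a^*$ we achieve
$$R_1=p\max\{\mathcal C(\kappa a),\ \log(\kappa a)+q\,\mathcal C(a)\},\qquad R_2=r_2(a)-O(\eta).\tag{9}$$

### D. From the Scheme to the Region

We have $\mathcal C(a^*)=C_2/(3-p)-O(\eta)$, $\mathcal C(1/a^*)=O(\eta)$ and $\log\kappa\ge C_1-C_2$. So (9) at $a=a^*$ achieves $\mathbf R^\Sigma$ to within $O(\eta)$.

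Take $(R_1,R_2)\in\mathscr R^\star$ with $R_1>0$, the case $R_1=0$ being immediate. Choose $a$ with $r_1(a)=R_1$. Monotonicity gives $R_2\le r_2(a)$.

If $a>a^*$, then $R_1>r_1(a^*)\ge R_1^\Sigma-O(\eta)$. By (2), the point is dominated, up to $O(\eta)$, by a point on the segment from $\mathbf R^\Sigma$ to $(pC_1,0)$. Time sharing suffices.

If $a\le a^*$, then the first rate in (9) falls short of $R_1$ by at most $p\,\mathcal C(\min\{a,1/(\kappa a)\})$. This minimum is at most $\kappa^{-1/2}$. It is also at most $2/(1+\kappa a)\le2^{1-R_1}$, because $R_1\le p\beta\,\mathcal C(\kappa a)\le\mathcal C(\kappa a)$.

It remains to obtain the term $\kappa-1$ in $g$. For $\kappa=1$ we have $\mathbf R^\circ=(0,pC_2)$, so time sharing achieves all of $\mathscr R_{\rm out}$ to within $O(\eta)$. Increasing $\kappa$ does not shrink $\mathscr C^{\rm dl}$, and it moves each vertex of $\mathscr R_{\rm out}$ to the right by at most $p\log\kappa=p\,\mathcal C(\kappa-1)$. ∎

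## V. Proof of Theorem III.5 for Adaptive End Users

When both pairs are connected, pair 2 holds two further noisy copies of the analog symbol. We add a coarse description of their average to the update.

Use the real scheme of Section IV with $\kappa=1$ and $a=\sqrt\lambda$. The users of pair 2 round their outputs to precision $\delta$, which gives data of finite rate. With large enough uplink SNRs, time division delivers these data and all four messages to the relay. The relay broadcasts the XOR of each pair's messages.

The outputs of one superblock (see Appendix A) reach the relay during the next. We absorb this delay by running separate copies of the scheme on odd and even superblocks.

The relay knows $X_t$ and $V_t$. So for each slot with $S_t=(1,1)$ it can compute
$$T_t=V_t+\tfrac12\big(Z_{\mathsf A_2,t}+Z_{\mathsf B_2,t}\big)+e_t,\qquad |e_t|\le\delta .$$
Let $\hat T_t=T_t+N_t$, where the $N_t$ are independent $\mathcal N(0,d)$ variables and $d=4/p$.

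We use the strong functional representation lemma [15]. It states that if $I=I(T;\hat T)<\infty$, then $\hat T$ can be realized as a function of $T$ and an independent variable $\Omega$, with
$$H(\hat T|\Omega)\le I+\log(I+1)+4 .$$
Apply it for each state sequence, take $\Omega$ as common randomness, and append to $M$ the index of $\hat T$ among its countably many values given $\Omega$.

**Cost.** The vector $\tilde Y$ is a function of $(U,Y,\bar M)$. So the bound (7) decreases by at most
$$H(\hat T|\Omega,\tilde Y)\le H(\hat T|\Omega)-I(\hat T;\tilde Y)\le h(\hat T|\tilde Y)-h(N)+o(n).$$
The mean square of $T_t-\tilde Y_t$ is $\frac12+O(\delta)$ for either user of pair 2, and $\frac32+O(\delta)$ for either user of pair 1. By the Gaussian maximum-entropy bound, the second margin in (8) decreases by at most $\frac{p^2}2\mathcal C(\frac1{2d})+O(\delta)$ as $n\to\infty$. The first decreases by $O(1)$. For large $P$, the second remains the smaller and remains positive.

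**Gain.** When $S_t=(1,1)$, a user of pair 1 can combine $\tilde Y_t$ and $\hat T_t$ to estimate $V_t$ with mean square error
$$\Big(1+\frac1{d+1/2}\Big)^{-1}+O(\delta).$$
When $S_t=(1,0)$, the estimate $\tilde Y_t$ has error $1$. These symbols are independent Gaussians given the states. Each therefore contributes at least $\frac12\log(\text{variance}/\text{error})$ to $I(\Gamma_1;U,M,Y)$.

After doubling, Lemma IV.1 gives
$$R_1=p\log a+pq\,\mathcal C(a)+p^2\,\mathcal C\big(\tfrac2{2d+1}\big)-O(\delta),$$
$$R_2=r_2(a)-p^2\,\mathcal C\big(\tfrac1{2d}\big)-O(\eta+\delta).$$
Consequently,
$$R_1+\beta R_2=p\beta C_2+p^2\Big[\mathcal C\big(\tfrac2{2d+1}\big)-\beta\,\mathcal C\big(\tfrac1{2d}\big)\Big]-O(\eta+\delta).$$
In nats, the bracket is at least
$$\frac1{d+1}-\frac\beta{2d}=\frac{4-\beta}{2d(d+1)}>\frac{p^2}{20},$$
and it is larger in bits. Since $p\beta C_2=p(C_1+qC_2)$ for $\kappa=1$, taking $P$ large and $\delta$ small proves the theorem. ∎

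## Appendix

### A. Detailed proof of Lemma IV.1

A superblock consists of $m$ blocks of $n$ slots. For each superblock, draw fresh i.i.d. codebooks $\Gamma_1^m(w_1)$, $\Gamma_2^m(w_2)$ and $U^m(w_0,\mathbf m)$. The messages $w_0,w_1,w_2$ have rates $R_0,R_1',R_2'$, and $w_0$ is meant for pair 2. The index $\mathbf m$ ranges over the countably many values of $M^m$, and the relay sets it to the update of the previous superblock. The first superblock uses a fixed index for $U^m$, and the last uses fixed $w_1,w_2$. Averaged over the codebooks, the blocks within a superblock are i.i.d.

Suppose a user knows $U^m$ in superblock $b-1$. It lists all $\mathbf m$ with
$$\Pr(\mathbf m\mid U^m,Y^m)\ge2^{-m(H(M|U,Y)+\delta)} .$$
The list has at most $2^{m(H(M|U,Y)+\delta)}$ entries. It contains the true update with probability tending to one.

Among the pairs $(w_0,\mathbf m)$ with $\mathbf m$ in the list, the user seeks one whose codeword in superblock $b$ has information density at least $m(I(U;Y)-\delta)$ with its observation. The true pair passes by the law of large numbers. The list is independent of the codebook of superblock $b$, so each false pair passes with probability at most $2^{-m(I(U;Y)-\delta)}$. For small $\delta$, the union bound tends to zero.

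The user now knows $U^m$ in superblock $b$, and $(U^m,M^m,Y^m)$ in superblock $b-1$. The same test recovers $w_i$ of superblock $b-1$, because $nR_i'<I(\Gamma_i;U,M,Y)$.

The relay falls silent if it would exceed its energy budget, an event of vanishing probability. Let $m$ grow, and then the number of superblocks. Finally, fix good values of the codebooks and the common randomness. ∎

### B. Detailed proof of the outer bound in Theorem III.1

Appendices B and C use nats.

Let $X$ be complex with finite second moment, and let $G$ be side information. Put $Y^\gamma=X+Z^\gamma$, where $Z^\gamma\sim\mathcal{CN}(0,1/\gamma)$ is independent of $(X,G)$. Let $\mathcal I(\gamma)=I(X;Y^\gamma|G)$, and let $K_\gamma$ be the real covariance matrix of $X$ given $(G,Y^\gamma)$. By [16], [17], for $\gamma>0$,
$$\mathcal I'=\mathbb E\operatorname{tr}K_\gamma,\qquad \mathcal I''=-2\,\mathbb E\operatorname{tr}K_\gamma^2 .\tag{10}$$
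These identities also hold for vectors $X$. For scalar $X$ they give, with the Frobenius norm,
$$(e^{\mathcal I})''=-2e^{\mathcal I}\;\mathbb E\big\|K_\gamma-\tfrac12\mathcal I'\,\mathrm{Id}\big\|^2\le0,\tag{11}$$
a form of Costa's inequality [18]. Since $\mathcal I(0)=0$,
$$e^{\mathcal I(x)}-1\le\tfrac x\gamma\big(e^{\mathcal I(\gamma)}-1\big)\qquad(x\ge\gamma).\tag{12}$$

Consider a downlink code of length $N$, with one receiver from each pair. The input does not depend on the noises. We may therefore couple the outputs $Y_t^\gamma=X_t+Z_t^\gamma$ so that those with smaller $\gamma$ are physically degraded. When connected, receiver 1 sees $Y_t^\kappa$ and receiver 2 sees $Y_t^1$.

For $0<\gamma\le\kappa$, let
$$O^\gamma=\big(W_2,\ S^N,\ (Y_t^\gamma:S_2[t]=1)\big),$$
and let $G_t^\gamma$ be the same collection with states and outputs restricted to the slots before $t$. With $\tau$ an independent uniform slot, define
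$$\mathcal I_\gamma(x)=I(X_\tau;Y^x_\tau\mid\tau,G^\gamma_\tau),\qquad \ell(\gamma)=\mathcal I_\gamma(\gamma).$$
The state $S_t$ is independent of $X_t$, the messages and the past. The chain rule thus gives
$$I(W_1;O^\gamma)=Np\,\ell(\gamma).\tag{13}$$
By Fano's inequality and the power constraint,
$$R_2\le p\,I(\tau,G^1_\tau;Y^1_\tau)+o(1)\le p\big(C_2-\ell(1)\big)+o(1).\tag{14}$$

Now give $O^\gamma$ to receiver 1 and apply the chain rule. A slot with $S_1[t]=1$ contributes at most $I(X_t;Y_t^\kappa|G_t^\gamma)$, by degradedness. A slot with $S_t=(0,1)$ contributes at most $I(X_t;Y_t^\gamma|G_t^\gamma)$. With (12), this yields
$$R_1\le p\,\mathcal I_\gamma(\kappa)+pq\,\ell(\gamma)+o(1)\le\Psi(\gamma,\ell(\gamma))+o(1),\tag{15}$$
where
$$\Psi(\gamma,l)=p\ln\big(1+\tfrac\kappa\gamma(e^l-1)\big)+pq\,l .$$
Take $\gamma=1$ and $a=e^{\ell(1)}-1\in[0,P]$. Then (14) and (15) read $R_i\le r_i(a)+o(1)$.

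For (2), exchange the roles of the receivers. Define $\mathcal I$ by conditioning on $W_1$ and the past of receiver 1. The same steps give
$$R_1\le p(C_1-\mathcal I(\kappa))+o(1),\qquad R_2\le p\,\mathcal I(\kappa)+pq\,\mathcal I(1)+o(1).$$
Since $\mathcal I(1)\le\mathcal I(\kappa)$, (2) follows. Passing to a subsequence along which $a$ converges proves $\mathscr C^{\rm dl}\subseteq\mathscr R^\star$. ∎

For the adaptive network, take $\mathsf B_1,\mathsf B_2$ as the receivers, add their own messages to the conditioning, and leave the noises independent. The derivations of (14), (15) and (2) do not use (13). Their only change is that a slot with state $(1,1)$ contributes $\mathcal I(\kappa+1)$, which is at most $\mathcal I(\kappa)+\ln2$ by (12). This gives the correction of $p^2$ bits stated after Theorem III.5.

### C. Detailed proof of Theorem III.4

We first show that near-equality in (12) forces the posterior to be spread out.

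**Lemma A.1.** Let $\kappa>1$ and $a,\omega>0$. Suppose a sequence of pairs $(X,G)$ has
$$\limsup\mathcal I(1)\le\ln(1+a),\qquad \liminf\mathcal I(\kappa)\ge\ln(1+\kappa a).$$
Then
$$\limsup\mathbb E\big|\mathbb E[e^{\mathrm i\omega\operatorname{Re}X}\mid G]\big|^2\le e^{-a\omega^2/2},$$
and likewise for $\operatorname{Im}X$.

*Proof.* By (12), the concave functions $e^{\mathcal I}$ converge to $1+a\gamma$ at $\gamma=0,1,\kappa$. They therefore converge to it on $[0,\kappa]$, and their derivatives converge to $a$ uniformly on $[\frac12,1]$. By the mean value theorem and (11), there are points $\gamma\in[\frac12,1]$ along the sequence with
$$\mathbb E\Big\|K_\gamma-\frac a{2(1+\gamma a)}\mathrm{Id}\Big\|^2\to0 .$$

Let $f$ be the density of $Y^\gamma$ on $\mathbb R^2$ given $G$, and let $\rho=\partial_1\ln f$. Differentiating the Gaussian convolution gives
$$\partial_1\rho=-2\gamma+4\gamma^2(K_\gamma)_{11}=-1/s+\xi,$$
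where $s=(a+1/\gamma)/2$ and $\mathbb E|\xi|\to0$. Define
$$\psi(y)=\mathbb E\big[\exp\big(\mathrm i\omega\operatorname{Re}Y^\gamma+\mathrm iy\rho(Y^\gamma)\big)\,\big|\,G\big].$$
Both $\rho$ and $\partial_1\rho$ are integrable under $f$. Differentiate in $y$ and integrate by parts using $\rho f=\partial_1f$, as in Stein's method. For $y\ge0$ this gives
$$\big|\psi'(y)-(\omega-y/s)\psi(y)\big|\le y\,\mathbb E[|\xi|\mid G].$$
Multiply by $e^{-\omega y+y^2/(2s)}$, which is at most one on $[0,\omega s]$, and integrate over that interval. Since $|\psi|\le1$,
$$|\psi(0)|\le e^{-\omega^2s/2}+\tfrac12(\omega s)^2\,\mathbb E[|\xi|\mid G].$$

Write $\chi=\mathbb E[e^{\mathrm i\omega\operatorname{Re}X}\mid G]$, so that $\psi(0)=e^{-\omega^2/(4\gamma)}\chi$. Then $|\chi|$ is at most $e^{-a\omega^2/4}$ plus a term that tends to zero in mean. As $|\chi|\le1$, the claim follows. The argument for $\operatorname{Im}X$ is the same. ∎

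Suppose Theorem III.4 fails. Then there is a sequence of codes, possibly with different powers $P$, whose Fano terms vanish and for which, by (14),
$$R_1\to r_1(a),\qquad \limsup\ell(1)\le\ln(1+a).$$
Write $O=O^1$. We show that $O$ locates the symbols heard by receiver 2 better than those heard only by receiver 1. We then show that a low-rate code cannot create this difference.

**Step 1: slots with $S_2[t]=1$.** Define $l(\gamma)$ by $\Psi(\gamma,l(\gamma))=r_1(a)$, so that $l(1)=\ln(1+a)$. By (15), $\liminf\ell(\gamma)\ge l(\gamma)$ for each $\gamma\le1$. In particular, $\ell(1)\to\ln(1+a)$.

Apply (10) to the vector $(X_t:S_2[t]=1)$ given $(W_2,S^N)$. By (13), $\ell$ is concave and
$$\ell'(1)=\mathbb E\big[\operatorname{Var}(X_\tau\mid\tau,O)\ \big|\ S_2[\tau]=1\big].$$
Concavity gives $\ell'(1)\le(\ell(1)-\ell(\gamma))/(1-\gamma)$ for $\gamma<1$. Take the limit along the codes, and then let $\gamma\uparrow1$. Implicit differentiation yields
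$$\limsup\ell'(1)\le l'(1)=\frac{\kappa a}{\kappa(1+a)+q(1+\kappa a)}\le(1-\theta)a .\tag{16}$$

**Step 2: slots with $S_t=(1,0)$.** Given $S_\tau=(1,0)$, the noise in slot $\tau$ is independent of $(X_\tau,\tau,O)$. Let
$$\mathcal J(x)=I\big(X_\tau;Y_\tau^x\mid\tau,O,S_\tau=(1,0)\big).$$
The event $S_\tau=(1,0)$ is independent of $(X_\tau,\tau,G^1_\tau)$, and $(\tau,O)$ determines $G^1_\tau$. Hence $\mathcal J(1)\le\ell(1)$.

Let $\mathbf Y_1$ be the outputs of receiver 1. They are independent given $(W_1,O)$, so $I(W_1;\mathbf Y_1|O)$ is at most the sum of the single-slot informations. A slot with state $(1,1)$ contributes at most $I(X_t;Y_t^\kappa|G_t^1,Y_t^1)$, whose average over $t$ is $\mathcal I_1(\kappa)-\ell(1)$. Fano's inequality and (13) now give
$$R_1\le p\,\ell(1)+p^2\big(\mathcal I_1(\kappa)-\ell(1)\big)+pq\,\mathcal J(\kappa)+o(1).$$
By (12), $\limsup\mathcal I_1(\kappa)\le\ln(1+\kappa a)$. Since $R_1\to r_1(a)$, it follows that
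$$\liminf\mathcal J(\kappa)\ge\ln(1+\kappa a).$$
So Lemma A.1 applies to $X_\tau$ with $G=(\tau,O)$, conditionally on $S_\tau=(1,0)$.

**Step 3: a second codeword.** Draw $W_1'$ from the posterior of $W_1$ given $O$, conditionally independently of everything else. Put $X_t'=f_t(W_1',W_2,S^{t-1})$. Given $(\tau,O)$, the variables $X_\tau$ and $X_\tau'$ are i.i.d. With $\omega^2=2\theta/a$, let
$$\Phi=\tfrac12\cos\big(\omega\operatorname{Re}(X_\tau-X'_\tau)\big)+\tfrac12\cos\big(\omega\operatorname{Im}(X_\tau-X'_\tau)\big).$$
From $\cos x\ge1-x^2/2$ and (16),
$$\liminf\mathbb E[\Phi\mid S_2[\tau]=1]\ge1-\theta+\theta^2 .$$
From Step 2,
$$\limsup\mathbb E[\Phi\mid S_\tau=(1,0)]\le e^{-\theta}\le1-\theta+\theta^2/2 .$$
In the limit, the two conditional means differ by at least $\theta^2/2$.

On the other hand, $X_t-X_t'$ is a function of $(W_1,W_1',W_2,S^{t-1})$. The states are i.i.d. and independent of $(W_1,W_2)$, so
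$$\begin{aligned}N\,I(S_\tau;\Phi)&\le\sum_tI(S_t;W_1,W_1',W_2,S^{t-1})\\&=I(S^N;W_1,W_1',W_2)\le H(W_1')=NR_1 .\end{aligned}$$
Both conditioning events have probability at least $pq$, and $|\Phi|\le1$. By Pinsker's inequality, each conditional mean is within $\sqrt{2R_1/(pq)}$ of $\mathbb E\Phi$.

Finally, $r_1(a)\le p(\kappa+q)a=pqa/\theta$. Therefore $\theta^2/2\le2\sqrt{2a/\theta}$, that is, $a\ge\theta^5/32$. This contradicts the hypothesis. ∎

### D. Proofs of the two corollaries

*Corollary III.2.* The coordinates of $\mathbf R^\Sigma$ sum to $pC_1+\frac{pq}{3-p}C_2$, so the upper estimate follows from Theorem III.1.

For the lower estimate, take a point of $\mathscr R^\star$ with parameter $a$ whose sum rate falls short of this value by $\delta$. We may assume $\delta\le1$. Its slacks in (2) and (3) are nonnegative and sum to $(1+\beta)\delta$. So the point is within $O(1)$ of $\mathbf R^\Sigma$, and $R_2\le r_2(a)$ forces $1+a=O(P^{1/(3-p)})$. The slack in (3) is at least
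$$p\log\frac{\kappa-\frac{\kappa-1}{1+P}}{\kappa-\frac{\kappa-1}{1+a}}\ \ge\ p\,(1-\kappa^{-1})\Big(\frac1{1+a}-\frac1{1+P}\Big),$$
which gives the claim for large $P$.

For the network, the converse follows from $\mathscr C_{\rm na}\subseteq\mathscr C^{\rm dl}$. For achievability we use the uplink result of [1, Section IV]. With non-adaptive users, the relay can decode both XORs at all rates that lie a bounded distance inside the constraints
$$R_i\le p\,\mathcal C(\mathsf{SNR}_{\mathsf Ri}),$$
$$R_1+R_2\le pq\sum_i\mathcal C(\mathsf{SNR}_{\mathsf Ri})+p^2\,\mathcal C(\mathsf{SNR}_{\mathsf R1}+\mathsf{SNR}_{\mathsf R2}).$$
At $\mathbf R^\Sigma$, each has slack at least $pqC_2/3$. For large $P$, the relay can thus decode the XORs and broadcast them with the scheme of Section IV. ∎

*Corollary III.3.* Assume (4), and put $a=2^{\Delta_2/p}-1$. Then (4) says that $p\log a+pq\,\mathcal C(a)\ge-\Delta_1$. Once $P$ is large enough, $a\le a^*$, and (9) achieves $\mathbf R^\circ-(\Delta_1,\Delta_2)$ to within $O(\eta)$. The other vertices of $\mathscr R_{\rm out}$ are achievable to within $O(\eta)$ without a shift. Time sharing proves admissibility.

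Conversely, let $(\Delta_1,\Delta_2)$ be admissible, and apply the outer bound of Theorem III.1 to the shifted vertex $\mathbf R^\circ$. Its second coordinate forces $a\le b:=2^{(\Delta_2+\delta)/p}-1$. Its first coordinate then gives
$$p(C_1-C_2)-\Delta_1-\delta\le p\,\mathcal C(\kappa b)+q(\Delta_2+\delta).$$
Letting $\kappa\to\infty$, then $P\to\infty$, and then $\delta\to0$ yields (4). ∎
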